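\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\begin{center}
{\LARGE A law of the iterated logarithm and lower bounds on the penalty for sparse heavy-tailed autoregressive processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
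\end{center}

\begin{abstract}
Consider a causal autoregressive process of fixed order $p$ whose innovations have a known smooth density comparable to $(1+|z|)^{-\alpha-1}$, such as the Student density with $\alpha>0$ degrees of freedom. We prove that the log likelihood ratio, maximized over a compact parameter set and divided by $\log\log N$, has the almost sure upper limit
\[
\kappa=\max\Big\{1,\frac{p(\alpha+1)}{(p+1)\alpha}\Big\}\quad\text{if }\alpha<2,\qquad \kappa=1\quad\text{if }\alpha\ge2,
\]
where $N$ is the sample size. We then study the global maximizer of the penalized conditional likelihood, for bounded penalties that are eventually constant away from the origin. A sublinear penalty of $\kappa'\log\log N$ or more per lag, with $\kappa'>\kappa$, almost surely recovers the zero coefficients for all large $N$, provided it is steep enough at the origin. If $p\ne2$ or $\alpha\ge2$, no penalty in the class achieves this at all causal parameters with a constant below $\kappa$. For $\alpha<2$ and $p\ge3$ the lower bound comes from an explicit family of models with a single zero coefficient. Thus the Hannan--Quinn constant $1$ is too small in this range, and the correct constant increases with the number of candidate lags, to the limit $1+1/\alpha$.
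\end{abstract}

keywords: autoregressive process; Hannan--Quinn criterion; infinite variance; law of the iterated logarithm; minimal penalty; sparsity

\section{Introduction}

A penalized likelihood removes an irrelevant lag from an autoregressive (AR) model only when the penalty outweighs the likelihood that this lag gains by chance. Since a large penalty also removes weak relevant lags, one wants to know how small it may be. Sang and Sun \cite{SangSun} studied the penalized conditional maximum likelihood estimator (PCMLE) for AR($p$) processes with heavy-tailed innovations of known density. They established almost sure convergence of the estimator under a finite variance. Under a finite fourth moment they showed that a local maximizer has the oracle properties of \cite{FanLi}, so that it finds the zero coefficients with probability tending to one. Their conditions allow the SCAD penalty per lag to diverge arbitrarily slowly, and involve neither $p$ nor the tail index. We ask how far this can be improved. Does sparsity hold almost surely, does it hold without the moment conditions, and what is the smallest penalty that gives it?

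For light tails the answer goes back to Hannan and Quinn \cite{HQ}. Under a fourth moment condition, the critical penalty per lag for the Gaussian log likelihood is $\log\log N$, with constant $1$. See \cite{Nielsen} for vector autoregressions. Kengne \cite{Kengne} obtains strong consistency for general causal series with more than four moments, and suggests non-Gaussian likelihoods as a way to weaken that condition. Van Handel \cite{vanHandel} and Gassiat and van Handel \cite{GvH} study penalties of order $\log\log N$ for Markov chains and for independent data. As noted in \cite[Remark 2.8]{GvH}, the iterated logarithm constant of the likelihood ratio in a regular parametric model is $1$ in every dimension. For infinite variance autoregressions, Knight \cite{Knight} proved that Akaike's criterion is weakly consistent, which suggests that heavy tails make selection easier. Davis, Knight and Liu \cite{DKL} and Andrews, Calder and Davis \cite{ACD} found the rate $N^{-1/\alpha}$ and the non-Gaussian weak limits of M-estimators and of stable maximum likelihood estimators. We are not aware of an earlier law of the iterated logarithm for the likelihood ratio in this setting.

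We prove two theorems, both for a known smooth density with power tails of index $\alpha$. Theorem \ref{lil} gives the exact iterated logarithm constant $\kappa$ for every $\alpha>0$, every $p$ and every causal parameter. When $\alpha<2$, this constant depends on both $\alpha$ and $p$. Theorem \ref{penalty} shows that $\kappa\log\log N$ is the critical penalty per lag, in the worst case over causal parameters, within a class of bounded penalties that contains SCAD and the information criteria. The exception is $p=2$ with $\alpha<2$, where our bounds do not meet. The lower bound does not follow from Theorem \ref{lil}, because the largest fluctuations of the likelihood use all $p$ coefficients, whereas a wrong model may pay for only one extra lag. We construct models in which one extra lag makes almost the whole fluctuation available.

Several of our tools are standard. We use mixtures of likelihood ratio martingales as in \cite{Robbins}, square roots of likelihood ratios as in \cite{IH}, Wald's change of measure at a stopping time, and bases of maximal volume as in \cite{AK}. The description of the likelihood through the responses to the largest innovations underlies the weak limits in \cite{DKL,ACD}. The main new steps are the exponential moment bound for one such response (Lemma \ref{window}) and the construction in Proposition \ref{worst}.

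Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\be_j$ is the $j$th unit vector. The order $p$ is fixed. The positive constants $c,C$ may change from line to line, and depend only on the model and on auxiliary numbers that have been fixed. We write $u\asymp v$ for $cv\le u\le Cv$.

Section 2 states the results. Section 3 applies them to common penalties and explains the constant, and Section 4 concludes. The proofs are in Section 5 and rely on six lemmas proved in the Appendix.

\section{Main results}

We observe $X_{1-p},\dots,X_N$ from the model
\[
X_t=\phi_{1,0}X_{t-1}+\cdots+\phi_{p,0}X_{t-p}+Z_t .
\]
Write $\bt_0=(\phi_{1,0},\dots,\phi_{p,0})^T$ and $\bY_t=(X_{t-1},\dots,X_{t-p})^T$. Let $g$ be the innovation density and $\ell=\log g$. The conditional log likelihood of $\bt=(\phi_1,\dots,\phi_p)^T\in\Theta$ is
\[
L_N(\bt)=\sum_{t=1}^N\ell(X_t-\bt^T\bY_t).
\]

\begin{assumptions}\label{model}
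\begin{enumerate}
\item The variables $Z,\{Z_t\}$ are independent with a known, twice continuously differentiable density $g$. For some $\alpha>0$ and all real $z$,
\[
g(z)\asymp(1+|z|)^{-\alpha-1},\qquad |\ell'(z)|\le \frac{C}{1+|z|},\qquad|\ell''(z)|\le C .
\]
\item The vector $\bt_0$ is causal, that is, $\Phi(z)=1-\sum_j\phi_{j,0}z^j$ has no zero in the closed unit disc, and $\{X_t\}$ is the stationary solution.
\item The set $\Theta\subset\mathbb R^p$ is compact and contains all causal vectors.
\end{enumerate}
\end{assumptions}
The causal vectors form a bounded open set, so $\bt_0$ is an interior point of $\Theta$.

\begin{example}
For the Student density with $\alpha$ degrees of freedom, $\ell'(z)=-(\alpha+1)z/(\alpha+z^2)$, and part 1 holds for every $\alpha>0$. The oracle properties in \cite{SangSun} cover $\alpha>4$. Part 1 also holds for stable densities of index $\alpha<2$ that are not totally skewed; see \cite[(2.5), (2.6)]{ACD} for the derivatives.
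\end{example}

Define
\begin{equation}\label{kappa}
\kappa=\begin{cases}\max\Big\{1,\dfrac{p(\alpha+1)}{(p+1)\alpha}\Big\},&\alpha<2,\\[6pt] 1,&\alpha\ge2,\end{cases}
\qquad\quad
a_N=\begin{cases}N^{1/\alpha},&\alpha<2,\\ (N\log N)^{1/2},&\alpha=2,\\ N^{1/2},&\alpha>2.\end{cases}
\end{equation}

\begin{theorem}\label{lil}
Under Assumptions \ref{model},
\[
\limsup_{N\to\infty}\frac{\max_{\bt\in\Theta}L_N(\bt)-L_N(\bt_0)}{\log\log N}=\kappa\qquad a.s.
\]
\end{theorem}

Selection depends on the gain from one additional lag after the other coefficients have been fitted. Let $\Theta_j=\{\bt\in\Theta:\phi_j=0\}$. Our first lower bound on this gain holds in every sparse model.

\begin{proposition}\label{every}
Let Assumptions \ref{model} hold with $\alpha<2$, and let $\phi_{j,0}=0$. Then
\[
\limsup_{N\to\infty}\frac{\max_{u:\,\bt_0+u\be_j\in\Theta}L_N(\bt_0+u\be_j)-\max_{\Theta_j}L_N}{\log\log N}\ge\frac{\alpha+1}{2\alpha}\qquad a.s.
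\]
\end{proposition}

The second shows that one lag can gain nearly as much as Theorem \ref{lil} allows for all $p$ lags together.

\begin{proposition}\label{worst}
Let Assumptions \ref{model} hold with $\alpha<2$, $p\ge3$ and
\begin{equation}\label{family}
\Phi(z)=(1-\rho z)^{p-1}\Big(1+\frac{\rho z}{p-1}\Big),\qquad 0<\rho<1 .
\end{equation}
Then $\phi_{p-1,0}=0$, the other $p-1$ coefficients are non-zero, and
\[
\limsup_{N\to\infty}\frac{\max_{\Theta}L_N-\max_{\Theta_{p-1}}L_N}{\log\log N}\ge\kappa\,\big(1-4p\log(1/\rho)\big)\qquad a.s.
\]
\end{proposition}

For $p=3$ this is the process $X_t=\frac32\rho X_{t-1}-\frac12\rho^3X_{t-3}+Z_t$.

Following the definition in \cite{SangSun}, a PCMLE is any global maximizer $\hat{\bt}_N$ over $\Theta$ of
\[
Q_N(\bt)=L_N(\bt)-N\sum_{j=1}^pp_N(|\phi_j|).
\]
We call $H_N=N\sup_{u\ge0}p_N(u)$ the \emph{height} of the penalty.

\begin{assumptions}\label{pen}
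\begin{enumerate}
\item Each $p_N$ is non-random, non-decreasing and lower semicontinuous on $[0,\infty)$, with $p_N(0)=0$, and $H_N=o(N)$.
\item For each $\delta>0$, the function $p_N$ is constant on $[\delta,\infty)$ for all large $N$.
\end{enumerate}
\end{assumptions}

Let $S=\{j:\phi_{j,0}\ne0\}$. We say that the PCMLE \emph{overfits infinitely often} if, almost surely, there are infinitely many $N$ for which every maximizer of $Q_N$ has a non-zero coordinate outside $S$.

\begin{theorem}\label{penalty}
Let Assumptions \ref{model} and \ref{pen} hold, and put $H^*=\limsup_NH_N/\log\log N$.
\begin{enumerate}
\item Suppose that, for some $\kappa'>\kappa$, some $\eta>0$ and all large $N$,
\begin{equation}\label{steep}
Np_N(u)\ge\min\{\kappa'\log\log N,\;N^{\eta}a_Nu\},\qquad u\ge0 .
\end{equation}
Then for every causal $\bt_0$, almost surely for all large $N$, every PCMLE has support $S$ and maximizes $L_N$ over $\bigcap_{j\notin S}\Theta_j$.
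\item Suppose that $H^*<\kappa$, and that $p\ne2$ or $\alpha\ge2$. Then there is a causal $\bt_0$ at which the PCMLE overfits infinitely often.
\item Suppose that $\alpha<2$ and $H^*<(\alpha+1)/(2\alpha)$. Then the PCMLE overfits infinitely often at every causal $\bt_0$ with a zero coefficient.
\end{enumerate}
\end{theorem}

\begin{remark}\label{two}
For $p=2$ and $\alpha<2$, Theorem \ref{lil} is still exact, but we do not determine the critical height. The proof of Theorem \ref{penalty} places its constant between $\max\{1,(\alpha+1)/(2\alpha)\}$ and $2(\alpha+1)/(3\alpha)$.
\end{remark}

\section{Discussion}

An information criterion corresponds to $Np_N(u)=H_NI(u>0)$. In this case (\ref{steep}) only asks that $H_N\ge\kappa'\log\log N$. Hence BIC, with $H_N=\frac12\log N$, selects $S$ almost surely for every $\alpha>0$. For the Hannan--Quinn choice $H_N=K\log\log N$, the classical condition $K>1$ remains sufficient down to and including $\alpha=2$. It is insufficient whenever $\alpha<2$ and $p\ge3$. With Cauchy innovations, the critical value of $K$ is $1$ for one candidate lag, $5/3$ for five and $60/31$ for thirty. For $\alpha<2$, the smallest $K$ that works for all orders and all causal parameters is exactly $1+1/\alpha$. Note also that $\kappa$ is discontinuous at $\alpha=2$ when $p\ge3$.

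The SCAD penalty with parameters $\lambda_N\to0$ and $a>2$ satisfies Assumptions \ref{pen}, with $H_N=(a+1)N\lambda_N^2/2$. If $p\ne2$ or $\alpha\ge 2$, almost sure sparsity of the PCMLE at all causal parameters therefore requires
\[
\limsup_{N\to\infty}\frac{N\lambda_N^2}{\log\log N}\ge\frac{2\kappa}{a+1}.
\]
So the condition $\sqrt N\lambda_N\to\infty$ of \cite{SangSun} is not enough for it. We do not claim that SCAD attains this bound. The continuous penalty defined by equality in (\ref{steep}) does approach the critical height. The LASSO is not covered by Assumptions \ref{pen}.

The constant has a simple informal explanation. Let $\alpha<2$. With probability of order $M^{-(p+1)\alpha}$, a sample of size $N$ contains an innovation of size $Ma_N$ followed at once by $p$ innovations of size $M$. A change of order $1/a_N$ in the coefficients fits these $p$ outliers exactly, and costs little on the earlier data. The gain is $p(\alpha+1)\log M$. Along $N=2^k$ the pattern recurs as long as $M^{(p+1)\alpha}\le k$, which leads to (\ref{kappa}). Ordinarily the true submodel can fit some of the outliers too. In the model (\ref{family}) we prevent this by means of a second, earlier large innovation. Its echo dies out quickly for only one direction of change in the coefficients, and that direction uses the missing lag.

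\section{Conclusion}

For a known smooth density with power tails, the PCMLE can be made almost surely sparse for every tail index, with a penalty of order $\log\log N$. Apart from the case in Remark \ref{two}, the constant $\kappa$ cannot be lowered within our class of penalties if all causal models are to be covered. For $\alpha<2$ it grows with the number of candidate lags, in contrast with regular models. We leave open the exceptional case and the critical constant at a given, rather than a worst case, parameter.

\section{Proofs}

We first fix notation. Put
\[
R_N(\bh)=L_N(\bt_0+\bh)-L_N(\bt_0)=\sum_{t=1}^N\{\ell(Z_t-\bh^T\bY_t)-\ell(Z_t)\},\qquad V_n=\sum_{t=1}^n\|\bY_t\|^2,
\]
\[
\beta=\min(\alpha,1),\qquad x=x_n=\log\log n,\qquad r_n=x^{2/\beta}/a_n,\qquad D=\operatorname{diam}\Theta .
\]
Throughout, $n$ is large. Lemma \ref{local} shows that almost surely, for all large $n$,
\begin{equation}\label{loc}
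R_N(\bh)<0\qquad\text{whenever } n/2\le N\le2n\ \text{ and }\ r_n\le\|\bh\|\le D .
\end{equation}

Let $A$ be the companion matrix, so that $\bY_{t+1}=A\bY_t+Z_t\be_1$. By causality $\|A^i\|\le C\gamma^i$ for some $\gamma\in(0,1)$, uniformly over a neighbourhood of $\bt_0$. We shall also use the process \emph{started from zero}, which obeys the same recursion with $\bY_1=\boldsymbol 0$. By Young's inequality,
\begin{equation}\label{young}
V_n\le C\Big(\|\bY_1\|^2+\sum_{t=1}^nZ_t^2\Big).
\end{equation}
The response to a unit innovation is $y_i(\bh)=\bh^TA^{i-1}\be_1$ for $i\ge1$, and we set $y_0=0$. With $h(z)=\sum_{j=1}^ph_jz^j$,
\begin{equation}\label{gen}
\sum_{i\ge1}y_i(\bh)z^i=h(z)/\Phi(z),\qquad|y_i(\bh)|\le C\gamma^i\|\bh\| .
\end{equation}
The map $\bh\mapsto(y_1(\bh),\dots,y_p(\bh))$ is triangular with unit diagonal, and hence invertible. For a string $\bz=(z_0,\dots,z_k)$ of innovation values, let
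\[
W(\bz,\bh)=\sum_{i=1}^k\{\ell(z_i-z_0y_i(\bh))-\ell(z_i)\}.
\]
Since $\ell(z)=-(\alpha+1)\log(1+|z|)+O(1)$, we have
\begin{align}
\ell(z-y)-\ell(z)&\le(\alpha+1)\log(1+|y|)+C&&\text{for all }z,y,\label{up}\\
\ell(z-y)-\ell(z)&=-(\alpha+1)\log(1+|y|)+O(1)&&\text{for }|z|\le1\text{ and all }y.\label{down}
\end{align}

\subsection{Proof of Theorem \ref{lil}}

Let $T_n=\max_{0\le N\le n}\sup_{\|\bh\|\le r_n}R_N(\bh)$. By (\ref{loc}), the upper bound follows if $\limsup T_n/x_n\le\kappa$ almost surely along $n=2^k$. Along this sequence $x^Ce^{-(1+\epsilon)x}$ is summable for each $\epsilon>0$.

\medskip\noindent\emph{Upper bound for $\alpha\ge2$.}
We claim that $\sum_{t\le n}Z_t^2\le B:=a_n^2x^2$ for all large $n=2^k$, almost surely. For $\alpha>2$ this follows from the strong law. Let $\alpha=2$. The probability that some $Z_t^2$ exceeds $B$ is at most $Cn/B$. The sum of the $Z_t^2I(Z_t^2\le B)$ has mean at most $Cn\log B\le B/2$ and variance at most $CnB$. So the claim fails at $n$ with probability at most $Cn/B\le C/(k\log^2k)$, which is summable.

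By (\ref{young}), $r_n^2V_n\le x^8$ eventually. Lemma \ref{mixture} gives
\[
P\big(T_n>(1+\epsilon)x,\ r_n^2V_n\le x^8\big)\le Cx^{4p}e^{-(1+\epsilon)x},
\]
and the Borel--Cantelli lemma applies.

\medskip\noindent\emph{Upper bound for $\alpha<2$.}
Fix $0<s<1/\kappa$ and $\epsilon>0$, and put $b=a_ne^{\epsilon x}$ and $w=\lceil x^2\rceil$. Call a time $\tau\in[1,n]$ \emph{large} if $|Z_\tau|>b$. Let $\Omega_n$ be the event that
\begin{enumerate}
\item[(i)] $\|\bY_1\|\le b$ and $\max_{1\le t\le n}|Z_t|\le a_ne^{2x/\alpha}$;
\item[(ii)] $\|\bY_\tau\|\le a_n^{1/2}$ and $\max_{1\le i\le w}|Z_{\tau+i}|\le a_n^{1/2}$ for every large $\tau$;
\item[(iii)] $\sum_{t=1}^n(Z_t/b)^2I(|Z_t|\le b)\le2x$.
\end{enumerate}
By the tail bound (\ref{tail}) in the Appendix, (i) fails with probability at most $Ce^{-2x}$. Since $Z_\tau$ is independent of $\bY_\tau$ and of the later innovations, (ii) fails with probability at most $Cnb^{-\alpha}wn^{-1/2}\le Cwn^{-1/2}$. The terms in (iii) are independent, lie in $[0,1]$, and have total mean at most $Cnb^{-\alpha}\le C$. The exponential of their sum thus has bounded mean, and (iii) fails with probability at most $Ce^{-2x}$. Hence $\Omega_n$ holds for all large $n=2^k$, almost surely.

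Fix non-random times $\tau_1<\dots<\tau_m$ in $[1,n]$, with $m\ge0$, whose windows $[\tau_l,\tau_l+w]$ are disjoint. Let $R_N^\circ$ and $V_n^\circ$ be obtained by removing these windows, as described before Lemma \ref{remove}. Define $T_n^\circ$ from $R_N^\circ$ in the same way as $T_n$. Let $G_l$ be the variable $G_w(r_n|Z_{\tau_l}|)$ of Lemma \ref{window}, computed from $Z_{\tau_l+1},\dots,Z_{\tau_l+w}$.

Suppose that $\Omega_n$ holds and that the $\tau_l$ are exactly the large times. The error per window in Lemma \ref{remove} is at most
$Cr_n(wa_n^{1/2}+a_ne^{2x/\alpha}\gamma^w)\le1$. Moreover, (\ref{young}) applied to the process with the windows removed gives $V_n^\circ\le Cxb^2$. Therefore
\begin{equation}\label{split}
T_n\le T_n^\circ+\sum_{l=1}^m(G_l+1),\qquad r_n^2V_n^\circ\le K^2,\quad\text{where }K=x^{1+2/\beta}e^{\epsilon x}.
\end{equation}

For fixed times, the pair $(T_n^\circ,V_n^\circ)$ and the $m$ pairs $(Z_{\tau_l},G_l)$ are mutually independent. Since $s<1$, integration of Lemma \ref{mixture} gives
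\[
E\big[e^{sT_n^\circ};\,r_n^2V_n^\circ\le K^2\big]\le CK^p .
\]
Since $r_nb\ge1$, Lemma \ref{window} gives some $\alpha'<\alpha$ for which
\[
\mu:=E\big[e^{s(G_l+1)};\,|Z_{\tau_l}|>b\big]\le Cw^C(r_nb)^{\alpha'}b^{-\alpha}\le n^{-1}x^Ce^{-(\alpha-\alpha')\epsilon x}.
\]
In particular $n\mu\le1$. On $\Omega_n$ the windows of the large times are disjoint, by (ii). We sum over the at most $n^m/m!$ choices of times, and use (\ref{split}) and Markov's inequality, to obtain
\[
P(\Omega_n,\ T_n>y)\le CK^pe^{-sy}\sum_{m\ge0}\frac{(n\mu)^m}{m!}\le x^Ce^{p\epsilon x-sy}.
\]
With $y=(1+(p+1)\epsilon)x/s$ this is summable along $n=2^k$. Now let $\epsilon\downarrow0$ and $s\uparrow1/\kappa$.

\medskip\noindent\emph{The lower bound $1$.}
We prove that, for every $\alpha>0$,
\begin{equation}\label{one}
\limsup_{N\to\infty}\ \max_{u:\,\bt_0+u\be_1\in\Theta}R_N(u\be_1)/x_N\ge1\qquad a.s.
\end{equation}
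Fix $\delta\in(0,1/2)$ and let $\bh=r_n\be_1$. Consider $n$ observations started from zero, with law $P$ under $\bt_0$ and law $\tilde P$ under $\bt_0+\bh$. As a function of the observations, $e^{R_N(\bh)}$ is the density process of $\tilde P$ with respect to $P$. Let $\nu$ be the first $N$ with $R_N(\bh)\ge(1-2\delta)x$.

Apply Lemma \ref{local} under $\tilde P$, at the point $-\bh$ and with a large fixed $u$. With $\tilde P$-probability at least $1/2$ we get $V_n\le Ca_n^2$ and $R_n(\bh)\ge cx^2-C$. On this event $\nu\le n$, and by (\ref{up}) every increment of $R_N(\bh)$ is at most $C\log x$. Thus
\[
P(\nu\le n)=\tilde E\big[e^{-R_\nu(\bh)};\,\nu\le n\big]\ge\tfrac12x^{-C}e^{-(1-2\delta)x}\ge e^{-(1-\delta)x}.
\]
By Lemma \ref{blocks}, the upper limit in (\ref{one}) is at least $1-2\delta$. Let $\delta\downarrow0$.

\medskip\noindent\emph{The remaining lower bound for $\alpha<2$.}
Fix $\delta\in(0,1/2)$ and define $M$ by
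\begin{equation}\label{M}
\log M=\frac{(1-2\delta)x}{(p+1)\alpha}.
\end{equation}
The set $E_1=[a_nM,2a_nM]\times[M,2M]^p$ satisfies $nP((Z_0,\dots,Z_p)\in E_1)\asymp e^{-(1-2\delta)x}$, so Lemma \ref{plant} applies with one window. For $\bz\in E_1$, let $\bh$ solve $z_0y_i(\bh)=z_i$ for $1\le i\le p$. Then $\|\bh\|\le C/a_n$ and $W(\bz,\bh)=p(\alpha+1)\log M+O(1)$. Hence, almost surely, there are arbitrarily large $n$ and $N\in[n/2,2n]$ with
\[
\max_{\Theta}L_N-L_N(\bt_0)\ge(1-2\delta)\frac{p(\alpha+1)}{(p+1)\alpha}\,x-C\sqrt x .
\]
Letting $\delta\downarrow0$ proves the theorem.

\subsection{Proof of Proposition \ref{every}}

Fix $\delta\in(0,1/2)$, let $\log M=(1-2\delta)x/(2\alpha)$, and take
\[
E_1=[a_nM,2a_nM]\times[-1,1]^{j-1}\times[M,2M].
\]
Then $nP((Z_0,\dots,Z_j)\in E_1)\asymp e^{-(1-2\delta)x}$, and Lemma \ref{plant} applies. Let $\bz\in E_1$. The vector $\bh^*=(z_j/z_0)\be_j$ has norm at most $2/a_n$, and
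\[
W(\bz,\bh^*)=\ell(0)-\ell(z_j)=(\alpha+1)\log M+O(1).
\]
If instead $h_j=0$, then (\ref{gen}) gives $y_j(\bh)=\sum_{i=1}^{j-1}\phi_{j-i,0}\,y_i(\bh)$. Therefore
\[
\log(1+|z_0y_j(\bh)|)\le C+\sum_{i=1}^{j-1}\log(1+|z_0y_i(\bh)|),
\]
and (\ref{up}) and (\ref{down}) give $W(\bz,\bh)\le C$.

At the times $N$ provided by Lemma \ref{plant}, we thus have $R_N(\bh^*)\ge(\alpha+1)\log M-C\sqrt x$. Using (\ref{loc}) for $\|\bh\|>r_n$, we also have $R_N(\bh)\le C\sqrt x$ whenever $\bt_0+\bh\in\Theta_j$. Let $\delta\downarrow0$.

\subsection{Proof of Proposition \ref{worst}}

For $1\le i\le p$, the coefficient of $z^i$ in (\ref{family}) is
\[
(-\rho)^i\binom{p-1}{i-1}\Big(\frac{p-i}{i}-\frac1{p-1}\Big),
\]
which vanishes only for $i=p-1$. Let $\bh^0$ be the coefficient vector of $z(1-\rho z)^{p-1}$. Then $h^0_{p-1}\ne0$, and by (\ref{gen}),
\[
q_i:=y_i(\bh^0)=\big(-\rho/(p-1)\big)^{i-1},\qquad0<|q_i|\le2^{1-i}.
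\]

Fix $\delta\in(0,1/2)$ and take $M$ from (\ref{M}). Since $p>\alpha$, we have $p(\alpha+1)\log M=(1-2\delta)\kappa x$. Put $\vartheta=\log(1/\rho)$ and $w=\lceil x^{2/3}\rceil$, and define $\zeta>0$ by
\begin{equation}\label{zeta}
(\alpha+1)\zeta^2=4p\vartheta\kappa x .
\end{equation}
Thus $\zeta\asymp\sqrt x$. We apply Lemma \ref{plant} with the two sets
\[
E_1=[a_ne^\zeta,2a_ne^\zeta]\times[-1,1]^w,\qquad
E_2=[a_nM,2a_nM]\times\prod_{i=1}^p[Mq_i,\,Mq_i+Me^{-\zeta}].
\]
Its hypotheses hold, because $r_na_ne^\zeta\gamma^w\to0$ and the product in (\ref{likely}) is at least
\[
e^{-\alpha\zeta-Cw}M^{-(p+1)\alpha}e^{-p\zeta}=e^{-(1-2\delta)x-o(x)}.
\]
Let $N$, $\bz'\in E_1$ and $\bz\in E_2$ be as provided by that lemma. By (\ref{down}), uniformly in $\bh$,
\begin{equation}\label{echo}
W(\bz',\bh)=-(\alpha+1)\sum_{i=1}^w\log(1+z_0'|y_i(\bh)|)+O(w).
\end{equation}

\medskip\noindent\emph{The full model.}
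Let $\bh^*$ solve $z_0y_i(\bh^*)=z_i$ for $1\le i\le p$. Then $W(\bz,\bh^*)=(1-2\delta)\kappa x+O(1)$ and $\bh^*=(M/z_0)(\bh^0+O(e^{-\zeta}))$. It follows that $\|\bh^*\|\le C/a_n$ and $z_0'|y_i(\bh^*)|\le e^\zeta2^{2-i}+C$ for all $i$. The sum in (\ref{echo}) is therefore at most
\[
Cw+\sum_{i\ge1}(\zeta-i\log2)_+\le Cw+\zeta^2 .
\]
By (\ref{zeta}) and Lemma \ref{plant},
\begin{equation}\label{full}
R_N(\bh^*)\ge(1-2\delta-4p\vartheta)\kappa x-o(x).
\end{equation}

\medskip\noindent\emph{Small changes within the submodel.}
For large $n$ we have $|z_i|\ge M|q_i|/2$ for $1\le i\le p$. So there is a constant $c_1>0$ such that $\|\bh\|\le c_1/a_n$ implies $|z_0y_i(\bh)|\le|z_i|/2$ for these $i$. For such $\bh$ we get $W(\bz,\bh)\le C$ and $W(\bz',\bh)\le Cw$. Hence $R_N(\bh)\le o(x)$.

\medskip\noindent\emph{Large changes within the submodel.}
Let $h_{p-1}=0$ and $c_1/a_n\le\|\bh\|\le r_n$. Comparing coefficients in
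\[
\Big(1+\frac{\rho z}{p-1}\Big)\sum_{i\ge1}y_i(\bh)z^i=\frac{h(z)}{(1-\rho z)^{p-1}}
\]
gives, for $i\ge p$,
\begin{equation}\label{poly}
y_i(\bh)+\frac{\rho\, y_{i-1}(\bh)}{p-1}=\rho^i\pi_{\bh}(i),\qquad
\pi_{\bh}(i)=\sum_{j=1}^ph_j\rho^{-j}\binom{i-j+p-2}{p-2}.
\end{equation}
Here $\pi_{\bh}$ is a polynomial of degree at most $p-2$. If it vanishes identically, then $(1-\rho z)^{p-1}$ divides $h(z)$. Since $h(0)=0$ and $\deg h\le p$, the vector $\bh$ is then a multiple of $\bh^0$. As $h^0_{p-1}\ne0$, the linear map $\bh\mapsto\pi_{\bh}$ is injective on $\{h_{p-1}=0\}$. So some coefficient of $\pi_{\bh}$ has absolute value at least $c\|\bh\|$.

By Lagrange interpolation, any $p-1$ consecutive integers in $[1,w]$ include an $i$ with $|\pi_{\bh}(i)|\ge cw^{2-p}\|\bh\|$. By (\ref{poly}), each block $\{kp,\dots,kp+p-1\}\subset[1,w]$ therefore contains an $i$ with
\[
|y_i(\bh)|\ge c\rho^{kp}w^{2-p}\|\bh\|.
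\]
Take the blocks with $1\le k\le\zeta/(2p\vartheta)$. They lie in $[1,w]$ because $\zeta=o(w)$, and they satisfy $\rho^{kp}\ge e^{-\zeta/2}$. Each contributes at least $\zeta/2-C\log x$ to the sum in (\ref{echo}). Hence
\[
W(\bz',\bh)\le-\frac{(\alpha+1)\zeta^2}{4p\vartheta}+o(x)=-\kappa x+o(x).
\]
Since $\ell$ is bounded above, $W(\bz,\bh)\le(1-2\delta)\kappa x+C$. Again $R_N(\bh)\le o(x)$.

Both bounds are uniform in $\bh$. With (\ref{loc}), they give $\max_{\Theta_{p-1}}L_N-L_N(\bt_0)\le o(x)$. Combine this with (\ref{full}) and let $\delta\downarrow0$.

\subsection{Proof of Theorem \ref{penalty}}

The statements below hold almost surely for all large $N$, simultaneously for all maximizers $\hat{\bt}_N=\bt_0+\hat{\bh}$. From $Q_N(\hat{\bt}_N)\ge Q_N(\bt_0)$ we get $R_N(\hat{\bh})\ge-pH_N=-o(N)$. Then (\ref{as}) in Lemma \ref{local} gives $\hat{\bh}\to\boldsymbol0$. So each coordinate of $\hat{\bt}_N$ in $S$ is non-zero and is charged exactly $H_N$, as is the same coordinate of $\bt_0$.

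\medskip\noindent\emph{Part 1.}
The comparison with $\bt_0$ and Theorem \ref{lil} now give
\[
0\le N\sum_{j\notin S}p_N(|\hat h_j|)\le R_N(\hat{\bh})<\kappa'x_N .
\]
By (\ref{loc}), $\|\hat{\bh}\|<r_N$. Suppose that $\hat h_j\ne0$ for some $j\notin S$. By the last display and (\ref{steep}), this coordinate is charged at least $N^\eta a_N|\hat h_j|$. Setting it to zero keeps the parameter in $\Theta$, and by (\ref{as}) lowers $L_N$ by at most $(\log N)^Ca_N|\hat h_j|$. This increases $Q_N$, a contradiction. So the support is $S$.

A maximizer of $L_N$ over the true submodel also tends to $\bt_0$, by (\ref{loc}). It therefore has the same penalty as $\hat{\bt}_N$, and its likelihood cannot be larger.

\medskip\noindent\emph{Parts 2 and 3.}
Suppose that some maximizer vanishes outside $S$. Its penalty is $|S|H_N$. Hence every $\bt\in\Theta$ with at most $|S|+1$ non-zero coordinates satisfies
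\begin{equation}\label{need}
L_N(\bt)-\max_{\bigcap_{j\notin S}\Theta_j}L_N\le H_N .
\end{equation}
It suffices to show that (\ref{need}) fails infinitely often. For part 3 this follows from Proposition \ref{every}. For part 2 there are three cases. If $\alpha\ge2$, take $\bt_0=\boldsymbol0$ and use (\ref{one}). If $p=1$, take $\bt_0=0$ and use Theorem \ref{lil}. If $\alpha<2$ and $p\ge3$, choose $\rho<1$ with $\kappa(1-4p\log(1/\rho))>H^*$, and use Proposition \ref{worst}, in which $|S|+1=p$.

The argument with $\bt_0=\boldsymbol 0$ and (\ref{one}) applies whenever $H^*<1$. Together with parts 1 and 3, this gives Remark \ref{two}.

\section{Appendix}

Assumptions \ref{model} are in force. Let $F(r)=E\min(r^2Z^2,1)$. This function is increasing and satisfies $F(2r)\le4F(r)$. On $(0,D+1]$ it is comparable to $r^\alpha$, $r^2\log(e+1/r)$ or $r^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. In each case
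\begin{equation}\label{F}
nF(v/a_n)\le Cv^\beta\quad(0<v\le1),\qquad nF(v/a_n)\ge cv^\beta\quad(1\le v\le(D+1)a_n).
\end{equation}

We have $\|\bY_t\|\le C\sum_{i\ge1}\gamma^i|Z_{t-i}|$, so $P(\|\bY_t\|>y)\le\sum_iP(|Z|>c\gamma^{-i/2}y)$. This gives the first of the bounds
\begin{equation}\label{tail}
P(\|\bY_t\|>y)\le Cy^{-\alpha},\qquad P(V_n>v^2a_n^2)\le Cv^{-\beta}\quad(v\ge1).
\end{equation}
The first bound implies $E\min(r^2\|\bY_t\|^2,1)\le CF(r)$. The second then follows from (\ref{F}) and Markov's inequality for $\sum_t\min(r^2\|\bY_t\|^2,1)$, with $r=1/(va_n)$. Both bounds also hold for the process started from zero, even if some of its innovations are replaced by zero.

\begin{lemma}\label{mixture}
Let each $\bU_t\in\mathbb R^p$ be a function of the innovations before time $t$. Put
\[
\tilde R_N(\bh)=\sum_{t=1}^N\{\ell(Z_t-\bh^T\bU_t)-\ell(Z_t)\},\qquad \tilde V=\sum_{t=1}^n\|\bU_t\|^2 .
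\]
For $r>0$, $K\ge1$ and $y\ge0$,
\[
P\Big(\max_{N\le n}\sup_{\|\bh\|\le r}\tilde R_N(\bh)>y,\ r^2\tilde V\le K^2\Big)\le CK^pe^{-y}.
\]
\end{lemma}
\begin{proof}
The Hessian of $\tilde R_N$ has norm at most $C\tilde V$. The linear term of a Taylor expansion at $\bh$ has mean zero on a ball centred at $\bh$. So Jensen's inequality gives, for $0<s\le1$,
\begin{equation}\label{ball}
\int_{\|\bv-\bh\|\le\delta}e^{s\tilde R_N(\bv)}\,d\bv\ge c\,\delta^pe^{s\tilde R_N(\bh)}\qquad\text{if }\delta^2\tilde V\le1 .
\end{equation}
The average of $e^{\tilde R_N(\bv)}$ over $\|\bv\|\le2r$ is a positive martingale with mean one. On the event in the statement it exceeds $cK^{-p}e^y$ at some time, by (\ref{ball}) with $s=1$ and $\delta=r/K$. The maximal inequality gives the result.
\end{proof}

\begin{lemma}\label{local}
Let the process be stationary or started from zero. For large $n$ and all $u\ge1$, with probability at least $1-Ce^{-u}$,
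\[
V_n\le e^{Cu}a_n^2,\qquad R_N(\bh)\le Cu-cnF(\|\bh\|),\qquad\|\nabla R_N(\bh)\|\le e^{Cu}a_n(1+a_n\|\bh\|)
\]
for all $n/2\le N\le n$ and $\|\bh\|\le D$. The constants are uniform over true parameters near $\bt_0$. Moreover, almost surely, (\ref{loc}) holds for all large $n$, and for all large $N$ and all $\|\bh\|\le D$,
\begin{equation}\label{as}
\begin{gathered}
V_N\le(\log N)^Ca_N^2,\qquad R_N(\bh)\le Cx_N-cNF(\|\bh\|),\\
\|\nabla R_N(\bh)\|\le(\log N)^Ca_N(1+a_N\|\bh\|).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The bound on $V_n$ follows from (\ref{tail}). Put $J_N(\bh)=\sum_{t=1}^N\min((\bh^T\bY_t)^2,1)$. We first show that, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{J}
J_N(\bh)\ge cnF(\|\bh\|)-Cu\qquad(N\ge n/2,\ \|\bh\|\le D+1).
\end{equation}
For $t>p$ we have $\bY_t-\sum_i\phi_{i,0}\bY_{t-i}=(Z_{t-1},\dots,Z_{t-p})^T$. Hence
\[
J_N(\bh)\ge c\sum_k\min((\bh^T\bxi_k)^2,1),\qquad\bxi_k=(Z_{kp},\dots,Z_{kp-p+1})^T,
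\]
where $1\le k\le(n/2-1)/p$. Let $\eta_{k,i}=|\xi_{k,i}|$ if $|\xi_{k,i}|\ge2p$ and the other coordinates of $\bxi_k$ lie in $[-1,1]$, and let $\eta_{k,i}=0$ otherwise. If $|h_i|$ is maximal among the coordinates of $\bh$, then $|\bh^T\bxi_k|\ge|h_i|\eta_{k,i}/2$. Thus
\[
J_N(\bh)\ge c\min_iB_i(\|\bh\|),\qquad B_i(r)=\sum_k\min(r^2\eta_{k,i}^2,1).
\]
Each $B=B_i(r)$ is a sum of independent variables in $[0,1]$, and $EB\ge cnF(r)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $Ee^{-B}\le e^{-EB/2}$, and so
\[
P(B\le EB/4-u)\le e^{-u-EB/4}.
\]
By (\ref{F}), the sum of these bounds over $i$ and over $r=2^m/a_n\le D+1$, $m\ge0$, is at most $Ce^{-u}$. Monotonicity of $B_i$ and the doubling property of $F$ give (\ref{J}) for $\|\bh\|\ge1/a_n$. For smaller $\bh$ it is trivial, because $nF(1/a_n)\le C$.

Next, there is $c_0>0$ such that
\[
\int\sqrt{g(z)g(z-y)}\,dz\le\exp\{-c_0\min(y^2,1)\}.
\]
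Indeed, one minus the integral equals $\frac12\int(\sqrt{g(z-y)}-\sqrt{g(z)})^2dz$. This is continuous in $y$, is positive for $y\ne0$, and tends to $1$ at infinity. By Fatou's lemma it is at least $cy^2$ near zero. Consequently
\[
\int_{\mathbb R^p}\exp\{R_N(\bv)/2+c_0J_N(\bv)\}\,\frac{a_n^p\,d\bv}{(1+a_n\|\bv\|)^{p+1}}
\]
is a positive supermartingale in $N$ with initial value at most $C$. It stays below $e^u$ with probability at least $1-Ce^{-u}$.

Restrict the integral to the ball of radius $\delta=(a_n^2+V_n)^{-1/2}$ about $\bh$. On this ball $nF(\|\bv\|)\ge nF(\|\bh\|)/4-C$. From (\ref{ball}) and (\ref{J}),
\[
e^u\ge c\,(a_n\delta)^p(2+a_n\|\bh\|)^{-p-1}\exp\{R_N(\bh)/2+cnF(\|\bh\|)-Cu\}.
\]
Here $a_n\delta\ge e^{-Cu}$. By (\ref{F}), $\log(2+a_n\|\bh\|)$ is at most a constant plus an arbitrarily small multiple of $nF(\|\bh\|)$. The bound on $R_N$ follows.

For the gradient, take $\bh$ of length $1/a_n$ in the direction of $\nabla R_N(\boldsymbol0)$. Taylor's formula gives $\|\nabla R_N(\boldsymbol0)\|/a_n\le R_N(\bh)+CV_n/a_n^2\le e^{Cu}$. For general $\bh$ we use $\|\nabla R_N(\bh)\|\le\|\nabla R_N(\boldsymbol0)\|+CV_n\|\bh\|$.

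Finally, (\ref{as}) follows from the Borel--Cantelli lemma with $n=2^k$ and $u=2\log k$. It implies (\ref{loc}), since $nF(r_n)\ge cx^2$ by (\ref{F}).
\end{proof}

The next lemma is the source of the constant $\kappa$ in the upper bound.

\begin{lemma}\label{window}
Let $\alpha<2$ and $0<s<1/\kappa$. Put
\[
G_w(M)=\max_{0\le k\le w}\ \sup_{\|\bv\|\le M}\ \sum_{i=1}^k\{\ell(Z_i-y_i(\bv))-\ell(Z_i)\}.
\]
There is $\alpha'\in(0,\alpha)$ such that $Ee^{sG_w(M)}\le Cw^CM^{\alpha'}$ for all $w\ge1$ and $M\ge1$.
\end{lemma}
\begin{proof}
Write $G=G_w(M)\ge0$ and $y_i(\bv)=\bb_i^T\bv$. Since $\sum_i\|\bb_i\|^2\le C$, Lemma \ref{mixture} gives
\begin{equation}\label{first}
P(G>y)\le CM^pe^{-y}.
\end{equation}
We shall prove that, for each $0<\sigma<\alpha/(\alpha+1)$,
\begin{equation}\label{second}
Ee^{\sigma G}\le Cw^{2p+1}\log^p(2M).
\end{equation}

Let $\eta=1/(2pw)$ and $\mathcal G=\{\pm((1+\eta)^m-1):m=0,1,\dots\}$. For each real $f$ there is $f^*\in\mathcal G$ with $|f^*|\le|f|$ and $|f-f^*|\le\eta(1+|f|)$. The number of points of $\mathcal G$ in $[-v,v]$ is at most $Cw\log(2+v)$.

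Fix $1\le k\le w$ and $\|\bv\|\le M$. Put $f_i=Z_i-\bb_i^T\bv$ and $\omega_i=1+|f_i|$. Among the vectors $\bb_i/\omega_i$, $i\le k$, choose a basis of their span with maximal volume. Let $I$ be its index set, so that $|I|\le p$. By Cramer's rule, every $\bb_i/\omega_i$ is a combination of this basis with coefficients in $[-1,1]$. Let $\bv^*$ be the solution of least norm of
\begin{equation}\label{fit}
Z_j-\bb_j^T\bv^*=f_j^*,\qquad j\in I .
\end{equation}
Then for all $i\le k$,
\[
|\bb_i^T(\bv-\bv^*)|\le\omega_i\sum_{j\in I}\frac{|f_j-f_j^*|}{\omega_j}\le\frac{\omega_i}{2w}.
\]
Between the $i$th residuals at $\bv$ and at $\bv^*$ we therefore have $|\ell'|\le C/\omega_i$. Replacing $\bv$ by $\bv^*$ changes each term of the sum defining $G$ by at most $C/w$, and the whole sum by at most $C$.

It follows that $e^{\sigma G}$ is at most
\[
1+C\sum_{k,I}\ \sum_{(f_j^*)_{j\in I}}\ \prod_{j\in I}(1+|Z_j|)^{\sigma(\alpha+1)}\prod_{i\le k,\ i\notin I}\Big(\frac{g(Z_i-\bb_i^T\bv^*)}{g(Z_i)}\Big)^\sigma .
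\]
Here $I$ runs over the index sets of bases, each $f_j^*$ runs over the points of $\mathcal G$ with $|f_j^*|\le|Z_j|+CM$, and $\bv^*$ is given by (\ref{fit}). Conditionally on $(Z_j)_{j\in I}$, the range of the inner sum and the vectors $\bv^*$ are fixed. The last product then has conditional mean at most $1$, by Jensen's inequality. There are at most $w^{p+1}$ pairs $(k,I)$. Since $\sigma(\alpha+1)<\alpha$,
\[
E\big[w\log(2+|Z|+CM)\,(1+|Z|)^{\sigma(\alpha+1)}\big]\le Cw\log(2M).
\]
This proves (\ref{second}).

Take the geometric mean of (\ref{first}) and the tail bound from (\ref{second}), with weights $\lambda$ and $1-\lambda$. This gives
\[
P(G>y)\le Cw^{2p+1}\log^p(2M)\,M^{p\lambda}\,e^{-(\lambda+(1-\lambda)\sigma)y}.
\]
As $\lambda\uparrow\min(1,\alpha/p)$ and $\sigma\uparrow\alpha/(\alpha+1)$, the rate $\lambda+(1-\lambda)\sigma$ tends to $1$ if $p\le\alpha$. If $p>\alpha$, it tends to
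\[
\frac\alpha p+\Big(1-\frac\alpha p\Big)\frac{\alpha}{\alpha+1}=\frac{(p+1)\alpha}{p(\alpha+1)} .
\]
In both cases the limit is $1/\kappa$. So we can make the rate exceed $s$ while keeping $p\lambda<\alpha$. Integration proves the lemma for any $\alpha'\in(p\lambda,\alpha)$.
\end{proof}

Given disjoint windows $[\tau_l,\tau_l+w_l]$ of positive integers, we \emph{remove} them as follows. Let $\bY_t^\circ$ obey the recursion with $\bY_1^\circ=\bY_1$ and with the innovations in the windows replaced by zero. Let $R_N^\circ$ and $V_n^\circ$ be the quantities $\tilde R_N$ and $\tilde V$ of Lemma \ref{mixture}, with $\bU_t=\bY_t^\circ$ outside the windows and $\bU_t=\boldsymbol0$ inside them. These quantities do not involve the innovations in the windows.

\begin{lemma}\label{remove}
For $\tau_l\le N$, let $\bz^{(l)}$ be the string of the $Z_t$ with $\tau_l\le t\le\min(\tau_l+w_l,N)$. Then
\begin{multline*}
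\Big|R_N(\bh)-R_N^\circ(\bh)-\sum_{l:\,\tau_l\le N}W(\bz^{(l)},\bh)\Big|\\
\le C\|\bh\|\sum_l\Big(\|\bY_{\tau_l}\|+\sum_{i=1}^{w_l}|Z_{\tau_l+i}|+|Z_{\tau_l}|\gamma^{w_l}I(\tau_l+w_l<N)\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Since $\ell'$ is bounded, it suffices to sum the absolute differences between the arguments of $\ell$ over $t\le N$. For $t$ outside the windows, the difference is $\bh^T(\bY_t-\bY_t^\circ)=\sum_sZ_sy_{t-s}(\bh)$, where $s<t$ runs through the windows. The term $s=\tau_l$ occurs only when $t-s>w_l$. For $t$ in the $l$th window, the difference is
\[
\bh^T\bY_t-Z_{\tau_l}y_{t-\tau_l}(\bh)=\bh^TA^{t-\tau_l}\bY_{\tau_l}+\sum_{\tau_l<s<t}Z_sy_{t-s}(\bh).
\]
The geometric bounds on $A^i$ and $y_i$ give the result.
\end{proof}

The last two lemmas convert lower bounds on probabilities into almost sure statements. Let $R_N^{[m]}$ denote the log likelihood ratio of the process started from zero and driven by $Z_{m+1},Z_{m+2},\dots$.

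\begin{lemma}\label{blocks}
Let $\delta\in(0,1)$, and let $\mathcal E_n\subset\mathbb R^n$ be Borel sets with $P((Z_1,\dots,Z_n)\in\mathcal E_n)\ge ce^{-(1-\delta)x_n}$ for large $n$. Almost surely there are pairs $m\le n$, with $m$ arbitrarily large, such that $(Z_{m+1},\dots,Z_{m+n})\in\mathcal E_n$ and
\[
|R_{m+N}(\bh)-R_N^{[m]}(\bh)|\le1\qquad(N\le n,\ \|\bh\|\le r_n).
\]
\end{lemma}
\begin{proof}
Take $n=n_j=\lceil\exp(j^{1+\delta})\rceil$ and $m=n_1+\dots+n_{j-1}$. The events for different $j$ are independent and have probability at least $cj^{-(1-\delta^2)}$. So infinitely many of them occur.

At time $m+t$ the regressors of the two processes differ by $A^{t-1}\bY_{m+1}$. By (\ref{as}), the difference in the statement is therefore at most
\[
|R_m(\bh)|+Cr_n\|\bY_{m+1}\|\le(\log m)^Ca_mr_n(1+a_mr_n)
\]
for large $j$. This tends to zero, because $\log m\le j^2$, $a_mr_n\le x^{2/\beta}(m/n)^{1/2}$ and $m/n\le2j\exp(-(j-1)^\delta)$.
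\end{proof}

\begin{lemma}\label{plant}
Let $\alpha<2$, $\delta\in(0,1)$ and $k\in\{1,2\}$. For each large $n$ and $1\le l\le k$, let $E_l\subset\mathbb R^{1+w_l}$ be a Borel set, with $1\le w_l\le x$, on which $|z_0|\ge xa_n$ and $|z_i|\le a_n^{1/2}$ for $i\ge1$. If $k=2$, suppose also that $r_n|z_0|\gamma^{w_1}\le1$ on $E_1$. Assume that
\begin{equation}\label{likely}
\prod_{l=1}^knP\big((Z_0,\dots,Z_{w_l})\in E_l\big)\ge e^{-(1-\delta)x}.
\end{equation}
Then almost surely there are arbitrarily large $n$, together with $N\in[n/2,2n]$ and $\bz^{(l)}\in E_l$, such that
\[
-C\sqrt x\,(1+a_n^2\|\bh\|^2)\le R_N(\bh)-\sum_{l=1}^kW(\bz^{(l)},\bh)\le C\sqrt x\qquad\text{for all }\|\bh\|\le r_n .
\]
\end{lemma}
\begin{proof}
Consider $n$ observations started from zero. Fix $\tau_k\in[n/2,3n/4]$, and if $k=2$ fix also $\tau_1\in[1,n/4]$. Remove the windows $[\tau_l,\tau_l+w_l]$. Consider the event that $|Z_t|<xa_n$ for all $t\in[1,n]$ outside the windows, and that
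\[
V_n^\circ\le\sqrt x\,a_n^2,\qquad\max_l\|\bY_{\tau_l}^\circ\|\le a_n^{1/2},\qquad\max_{N\le n}\sup_{\|\bh\|\le r_n}R_N^\circ(\bh)\le\sqrt x .
\]
By (\ref{tail}) and Lemma \ref{mixture} with $K=x^{2/\beta+1/4}$, its probability tends to one, uniformly in the $\tau_l$. It is independent of the strings $\bz^{(l)}=(Z_{\tau_l},\dots,Z_{\tau_l+w_l})$. Intersect it with the event that $\bz^{(l)}\in E_l$ for each $l$.

On this intersection the $\tau_l$ are the only times in $[1,n]$ with $|Z_t|\ge xa_n$. So different choices of the $\tau_l$ give disjoint events. There are at least $cn^k$ choices, and by (\ref{likely}) the union $\mathcal E_n$ of these events has probability at least $ce^{-(1-\delta)x}$.

On $\mathcal E_n$ take $N=\tau_k+w_k\in[n/2,n]$. We have $\bY_{\tau_1}=\bY^\circ_{\tau_1}$. If $k=2$, then
\[
\|\bY_{\tau_2}-\bY_{\tau_2}^\circ\|\le C\gamma^{n/4-x}\big(a_n\gamma^{-x}+xa_n^{1/2}\big)\le1 .
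\]
For $\|\bh\|\le r_n$, the error in Lemma \ref{remove} is thus at most $C(r_nxa_n^{1/2}+1)\le C$. The upper bound follows from $R_N^\circ(\bh)\le\sqrt x$. For the lower bound, Taylor's formula gives
\[
R_N^\circ(\bh)\ge-R_N^\circ(-\bh)-CV_n^\circ\|\bh\|^2\ge-\sqrt x-C\sqrt x\,a_n^2\|\bh\|^2 .
\]
Lemma \ref{blocks} transfers both bounds to the stationary process, at the time $m+N\in[n/2,2n]$.
\end{proof}

\end{document}
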